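# A Short Proof of the Disturbance Bound for Bearing-only Formations with Fixed Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bae, Kwon, Lim, and Ahn proved a global ultimate error bound for undirected, bearing localizable formations with fixed leaders, under a bearing-only control law and small bounded disturbances. We derive this theorem from one elementary estimate on a single edge. The proof covers their whole disturbance range, gives at most half of their radius, and need not exclude collisions. We also recover their bound for localizable networks. Under their rigidity and trajectory assumptions, we recover their local leaderless bound if either the bearing constraints are independent or the disturbance lies below an explicit smaller threshold.

**Index Terms.** Bearing measurements, formation control, network localization, ultimate boundedness.

## I. Introduction

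A camera readily tells an agent in which direction its neighbors lie. Bearing-based formation control and network localization use these directions to steer a team or to estimate its positions. Zhao and Zelazo developed the underlying theories of rigidity [2] and localizability [3] in arbitrary dimension. The bearing-only gradient law considered below was studied by Tron et al. [4] and by Zhao, Li, and Ding [5], [6].

Bae, Kwon, Lim, and Ahn [1] bounded the effect of time-varying disturbances on three such systems. We take their Theorem 2, on formations with fixed leaders, as the main theorem, since it is their global and computable bound for a nonlinear system. Its proof imports two lemmas from [5], applies Young's inequality with a state-dependent weight, and solves a quadratic inequality. A corollary then optimizes a free parameter. Later works such as [7], [8] reject disturbances by changing the controller. We know of no shorter published proof of the bound for the original controller.

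Our proof needs none of these steps. On each edge, the dissipation and the bearing Laplacian energy share the factor $1-\cos\theta$, where $\theta$ is the angle between the actual and desired bearings. Comparing them therefore reduces to comparing two lengths, and summing over the edges gives a scalar inequality for the error norm. The use of the position error as a Lyapunov function comes from [1], [5], [6]. The estimate $\sin^2\theta\le2(1-\cos\theta)$ is the idea behind the bearing Laplacian lemma of [5], [6].

The main contribution is thus a short, self-contained proof of [1, Theorem 2] at full strength, given in Theorem 2 and Corollary 1. The two companion theorems are treated independently of it. The localization theorem is recovered in full. For the leaderless theorem, one step in [1] is justified only when the bearing constraints are independent. We recover that case in full, and we treat redundant constraints for a smaller range of disturbances than [1] states.

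Section II fixes notation. Sections III and IV treat formation control and localization, Section V gives an example, and Section VI concludes. All references to statements of [1] concern its arXiv version.

## II. Preliminaries

### A. Graph notation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $n\ge2$ nodes, $m$ edges, and neighbor sets $\mathcal N_i$. Node $i$ has position $p_i\in\mathbb R^d$, where $d\ge2$. Orient the edges arbitrarily, and for $k=(i,j)$ put
$$z_k=p_j-p_i,\qquad g_k=g_{ij}=-g_{ji}=z_k/\|z_k\|.$$
Symbols without an index denote stacked vectors. Thus $z=\bar Hp$, where $\bar H=H\otimes I_d$ and $H$ is the incidence matrix. Norms are Euclidean or spectral. For a unit vector $x$, let $P_x=I_d-xx^T$.

Starred symbols refer to a target configuration $p^*$ with all $z_k^*\ne0$. Its longest edge has length $\ell=\max_k\|z_k^*\|$.

### B. Rigidity and localizability

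The bearing rigidity matrix is
$$R=\partial g/\partial p=\operatorname{diag}(P_{g_k}/\|z_k\|)\,\bar H.$$
The framework $(\mathcal G,p)$ is *infinitesimally bearing rigid* if $\operatorname{Null}(R)$ is spanned by $p$ and the translations. In that case $R$ has rank $nd-d-1$, the largest possible value.

Now divide the nodes into leaders $\mathcal V_L$ and followers $\mathcal V_F\neq\emptyset$. The target is *bearing localizable* if no other configuration has the same bearings and leader positions. Let $\mathcal B_{ff}$ be the follower block of the bearing Laplacian $\mathcal B=\bar H^T\operatorname{diag}(P_{g_k^*})\bar H$, and let $\lambda=\lambda_{\min}(\mathcal B_{ff})$. Every $x\in\mathbb R^{nd}$ that vanishes on the leaders satisfies
$$\lambda\|x\|^2\le x^T\mathcal Bx=\sum_{k=(i,j)}\|P_{g_k^*}(x_j-x_i)\|^2.\tag{1}$$

The next fact is from [3]. We include its proof.

**Lemma 1.** *If the target is bearing localizable, then $\lambda>0$.*

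*Proof.* If the sum in (1) vanishes, each $x_j-x_i$ is a multiple of $z_k^*$. For small $\tau>0$, the configuration $p^*+\tau x$ then has the same bearings and leaders as $p^*$. Hence $x=0$. ∎

## III. Bearing-based Formation Control under Disturbances

### A. Problem statement

Each moving agent obeys $\dot p_i=u_i+f_i$, with control $u_i$ and disturbance $f_i$. The problem is to bound the formation error as $t\to\infty$. Solutions are locally absolutely continuous, and statements about derivatives hold almost everywhere.

**Assumption 1.** The disturbance is measurable, and $\|f(t)\|\le\mathcal F$ for a constant $\mathcal F>0$.

The main theorem is in Section III-C, which does not use Section III-B.

### B. Stability analysis for the leaderless system

The leaderless system of [1] and its error are
$$\dot p=u+f,\qquad u=R^Tg^*,\qquad e_a=g-g^*.\tag{2}$$

**Assumption 2** (this subsection only). For all $t\ge0$, neighbors have distinct positions, $(\mathcal G,p(t))$ is infinitesimally bearing rigid, and the nonzero eigenvalues of $RR^T$ lie in a fixed interval $[\underline\lambda,\bar\lambda]\subset(0,\infty)$.

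This is the setting of [1, Theorem 1]. Indeed, rigidity of the target implies rigidity at $t=0$ when $e_a(0)$ is small, because $R$ has the same rank as $\operatorname{diag}(P_{g_k})\bar H$. The eigenvalue gap then keeps the rank constant in time.

Put $y_k=P_{g_k}g_k^*$, so that $u=R^Ty$. The following lemma uses the decomposition of $p^*$ by which uniqueness of shape is proved in [2].

**Lemma 2.** *Under Assumption 2,*
$$\|u\|^2\ge\big(\underline\lambda-2\sqrt{\bar\lambda}\,\|u\|\big)\|y\|^2.\tag{3}$$

*Proof.* Assume $y\ne0$. Write $p^*=sp+\mathbf 1_n\otimes\xi+v$ with $v\perp\operatorname{Null}(R)$, and let $\rho_k=\|z_k^*\|/\|z_k\|$. The $k$th block of $Rv=Rp^*$ is $\rho_ky_k$. Hence $v\ne0$, and
$$S:=\sum_k\rho_k\|y_k\|^2=u^Tv\le\|u\|\|v\|,\qquad \underline\lambda\|v\|^2\le\|Rv\|^2\le S\max_k\rho_k.\tag{4}$$
The $k$th diagonal block of $RR^T$ is $2P_{g_k}/\|z_k\|^2$, so $2/\|z_k\|^2\le\bar\lambda$. Since $z_k^*-sz_k=v_j-v_i$,
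$$\big|\rho_k-|s|\big|\le\|v_j-v_i\|/\|z_k\|\le\sqrt{\bar\lambda}\,\|v\|.$$
Also $\min_k\rho_k\le S/\|y\|^2$. Therefore $\max_k\rho_k\le S/\|y\|^2+2\sqrt{\bar\lambda}\|v\|$. Substituting in (4) and dividing by $\|v\|^2$ gives $\underline\lambda\le\|u\|^2/\|y\|^2+2\sqrt{\bar\lambda}\|u\|$, which is (3). ∎

Define
$$\nu=\underline\lambda^2/\bar\lambda,\qquad \psi=\mathcal F^2/\nu,\qquad \mathcal F_0=\tfrac12\big(1-\underline\lambda/\bar\lambda\big)\sqrt\nu.$$

**Theorem 1.** *Consider (2) under Assumptions 1 and 2. Suppose that either*

*(a) $\mathcal F<\mathcal F_0$, or*

*(b) $\mathcal F\le\sqrt\nu$ and the constraints are independent, that is, $m(d-1)=nd-d-1$.*

*If $\|e_a(0)\|^2<2+2\sqrt{1-\psi}$, then*
$$\limsup_{t\to\infty}\|e_a(t)\|^2\le2-2\sqrt{1-\psi}.$$

*Proof.* Let $E=\|e_a\|^2$. Since $R^Tg=0$, we have $R^Te_a=-u$, and so
$$\dot E=-2u^T(u+f)\le\mathcal F^2-\|u\|^2.$$
Moreover, $\|y_k\|^2=1-(g_k^Tg_k^*)^2=\|e_{a,k}\|^2-\|e_{a,k}\|^4/4$. Summing gives $\|y\|^2\ge E-E^2/4$.

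In case (a), note that $\underline\lambda-2\sqrt{\bar\lambda}\mathcal F_0=\nu$. By (3), either $\|u\|\ge\mathcal F_0$ or $\|u\|^2\ge\nu\|y\|^2$. Thus
$$\dot E\le\max\big\{\mathcal F^2-\mathcal F_0^2,\ \nu(\psi-E+E^2/4)\big\}.\tag{5}$$

In case (b), the inclusion $\operatorname{Range}(R)\subseteq\operatorname{Range}(\operatorname{diag}(P_{g_k}))$ is an equality, because the dimensions agree. Then $y\in\operatorname{Range}(R)$, so $\|u\|^2\ge\underline\lambda\|y\|^2\ge\nu\|y\|^2$. Hence (5) holds with its first entry omitted.

In both cases the right side is locally Lipschitz in $E$, vanishes at $E_\pm=2\pm2\sqrt{1-\psi}$, and is negative between these points. The solution of the corresponding scalar equation starting at $\max\{E(0),E_-\}$ tends to $E_-$. By the comparison principle, it bounds $E$ from above. ∎

**Remark 1.** Theorem 1 always covers a nonempty range of disturbances. If $n=2$, the constraints are independent. If $n\ge3$, then $\mathcal F_0>0$, as we now show.

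Suppose $\underline\lambda=\bar\lambda$. Then $R^TR/\bar\lambda$ is the orthogonal projector onto $\operatorname{Null}(R)^\perp$. Its off-diagonal blocks are $-(I_d/n+q_iq_j^T)$, where $q$ is $p$ centered and normalized. But the off-diagonal blocks of $R^TR$ are symmetric and singular. The $q_i$ are therefore parallel, with $q_i^Tq_j=-1/n$ for all $i\ne j$. This is impossible for three vectors.

**Remark 2.** In [1], the threshold $\sqrt\nu$ is stated without the independence condition. Inequality (9) there rests on deducing $y\perp\operatorname{Null}(RR^T)$ from $y\perp\operatorname{Null}(\operatorname{diag}(P_{g_k}))$. With redundant constraints the former null space is strictly larger, so this deduction is invalid. Lemma 2 replaces it. For redundant constraints and $\mathcal F_0\le\mathcal F\le\sqrt\nu$, we neither prove nor refute the statement in [1].

### C. Stability analysis for the system with fixed leaders

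The leaders stay at their targets, and the followers use bearings alone:
$$p_i\equiv p_i^*\quad(i\in\mathcal V_L),\qquad \dot p_i=\sum_{j\in\mathcal N_i}(g_{ij}-g_{ij}^*)+f_i\quad(i\in\mathcal V_F).\tag{6}$$
Set $f_i=0$ on the leaders, and let $e_b=p-p^*$.

In [1], neighbors are assumed never to collide. We do not need this. Whenever $z_k=0$, we allow $g_k=g_{ij}=-g_{ji}$ to be any vector of norm at most one. This convention includes all collision-free solutions and all Filippov solutions.

**Theorem 2 (main theorem).** *Let the target be bearing localizable, and let Assumption 1 hold with $\mathcal F<\lambda/(2\sqrt2)$. Then every solution of (6) satisfies*
$$\|e_b(t)\|\le r_b+e^{-\eta t}\max\{\|e_b(0)\|-r_b,\,0\},\tag{7}$$
*where*
$$r_b=\frac{\ell\mathcal F}{\lambda-2\sqrt2\,\mathcal F},\qquad \eta=\frac{\lambda-2\sqrt2\,\mathcal F}{\ell+2\sqrt2\,\|e_b(0)\|}.$$

*Proof.* Let $r=\|e_b\|$. For an edge $k=(i,j)$, put $a=\|z_k\|$, $b=\|z_k^*\|$, $c=g_k^Tg_k^*\le1$, and $w_k=e_{b,j}-e_{b,i}=ag_k-bg_k^*$. Direct expansion gives
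$$\|P_{g_k^*}w_k\|^2=a^2(1-c^2)\le2a^2(1-c),\qquad w_k^T(g_k-g_k^*)=(a+b)(1-c).$$
Since $b\le\ell$ and $a-b\le\|w_k\|\le\sqrt2\,r$, the two coefficients of $1-c$ satisfy
$$2a^2=b(a+b)+(a-b)(2a+b)\le(\ell+2\sqrt2\,r)(a+b).$$
Multiply by $1-c$, sum over the edges, and use (1):
$$\lambda r^2\le(\ell+2\sqrt2\,r)\sum_kw_k^T(g_k-g_k^*).$$
Because $e_b$ vanishes on the leaders, (6) gives $r\dot r=e_b^Tf-\sum_kw_k^T(g_k-g_k^*)$. Hence, for $r>0$,
$$\dot r\le\mathcal F-\frac{\lambda r}{\ell+2\sqrt2\,r}=-\frac{\lambda-2\sqrt2\,\mathcal F}{\ell+2\sqrt2\,r}\,(r-r_b).$$
Thus $r$ decreases whenever it exceeds $r_b$, and it cannot cross $r_b$ upward. While $r>r_b$, we therefore have $r\le r(0)$ and $\dot r\le-\eta(r-r_b)$. Integration gives (7). ∎

The statement of [1] follows by comparing constants.

**Corollary 1** ([1, Theorem 2 and Corollary 1]). *Let the target be bearing localizable. Let $0<\varepsilon<\lambda$ and $\kappa=\sqrt{\varepsilon(\lambda-\varepsilon)}$, and let Assumption 1 hold with $\mathcal F<\kappa/\|\bar H\|$. Then, from every initial follower configuration, the error of (6) is bounded and converges to*
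$$\mathcal S_b=\Big\{e_b:\ \|e_b\|\le\frac{\|p^*\|\|\bar H\|\mathcal F}{\kappa-\|\bar H\|\mathcal F}\Big\}.$$
*In fact, it remains in $\mathcal S_b$ after a finite time.*

*Proof.* We have $2\kappa\le\lambda$. Each row of $\bar H$ has norm $\sqrt2$, so $\sqrt2\le\|\bar H\|$. Hence $\lambda-2\sqrt2\mathcal F\ge2(\kappa-\|\bar H\|\mathcal F)>0$, and Theorem 2 applies. Since $\ell\le\|\bar H\|\|p^*\|$, the radius $r_b$ is at most half the radius of $\mathcal S_b$. ∎

**Remark 3.** The radius $r_b$ depends only on $\mathcal F$, $\lambda$, and the longest target edge. Unlike $\mathcal S_b$, it does not depend on the origin of coordinates or on a free parameter.

## IV. Bearing-based Network Localization under Disturbances

### A. Problem statement

Now let $p^*$ be the true configuration of a stationary network. The leaders know their positions, so $\hat p_i=p_i^*$ for $i\in\mathcal V_L$. The followers run the protocol of [3] with a disturbance:
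$$\dot{\hat p}_i=-\sum_{j\in\mathcal N_i}P_{g_{ij}^*}(\hat p_i-\hat p_j)+f_i,\qquad i\in\mathcal V_F.\tag{8}$$
Let $e_c$ and $f$ stack the vectors $\hat p_i-p_i^*$ and $f_i$ over the followers.

### B. Stability analysis for the localization system

**Theorem 3.** *For a bearing localizable network under Assumption 1, every solution of (8) satisfies*
$$\|e_c(t)\|\le e^{-\lambda t}\|e_c(0)\|+(1-e^{-\lambda t})\,\mathcal F/\lambda.$$
*In particular, for all $\gamma,\delta>0$ with $D:=\lambda-\gamma^{-2}/4-\delta/2>0$, the error converges globally and exponentially to the set $\{\|e_c\|^2\le\gamma^2\mathcal F^2/D\}$ of [1, Theorem 3].*

*Proof.* Since $P_{g_{ij}^*}(p_i^*-p_j^*)=0$, we have $\dot e_c=-\mathcal B_{ff}e_c+f$. The standard variation of constants formula, with $\|e^{-\mathcal B_{ff}t}\|=e^{-\lambda t}$, gives the estimate. Finally, $(\gamma\lambda-\frac1{2\gamma})^2\ge0$ implies $D\le\gamma^2\lambda^2$, so $\mathcal F^2/\lambda^2\le\gamma^2\mathcal F^2/D$. ∎

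## V. An Analytical Example

We test the constants of Theorem 2 on one follower in the plane. Its target is the origin, and the only two edges join it to leaders at $\ell(\cos\alpha,\pm\sin\alpha)$, where $0<\alpha\le\pi/4$. Then $\mathcal B_{ff}=\operatorname{diag}(2\sin^2\alpha,\,2\cos^2\alpha)$ and $\lambda=2\sin^2\alpha$.

Under the constant disturbance $(-\mathcal F,0)$, a follower starting at the origin moves along $(-x,0)$, with
$$\dot x=\mathcal F-\phi(x),\qquad \phi(x)=\frac{2(x+\ell\cos\alpha)}{\sqrt{(x+\ell\cos\alpha)^2+\ell^2\sin^2\alpha}}-2\cos\alpha.$$
The function $\phi$ is increasing, with $\phi(0)=0$, $\phi'(0)=\lambda/\ell$, and limit $\lambda/(1+\cos\alpha)$ at infinity.

For small $\mathcal F$, the error tends to $\ell\mathcal F/\lambda+O(\mathcal F^2)$. Thus $r_b$ is attained to first order. For $\mathcal F>\lambda/(1+\cos\alpha)$, the follower escapes to infinity. Letting $\alpha\to0$ shows that no condition $\mathcal F<C\lambda$ with $C>1/2$ guarantees boundedness for all targets. The constant $1/(2\sqrt2)$ is therefore within a factor $\sqrt2$ of the best possible.

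For $\alpha=\pi/4$, $\ell=1$, and $\mathcal F=0.1$, the limiting error is about $0.112$, and $r_b\approx0.139$. In these coordinates, the smallest set $\mathcal S_b$ has radius about $0.750$.

## VI. Conclusion

For bearing localizable formations with fixed leaders, one estimate on each edge proves the main theorem of [1]. It gives exponential convergence to a smaller ball whenever $\mathcal F<\lambda/(2\sqrt2)$. The bound for localizable networks follows from a standard linear estimate. The leaderless bound holds under Assumption 2 in the two cases of Theorem 1. Whether it extends to the threshold $\sqrt\nu$ for redundant constraints is not settled here.
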